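# How Much Can Demonstrations Help Posterior Sampling with Gaussian Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Chen and Wang (2018) proposed to speed up Gaussian process (GP) posterior sampling by pretraining on demonstrations that need not be successful. We determine how large this head start can be when the transitions are known and the rewards are drawn from a GP. For every kernel, the agent without demonstrations falls short of the level reached by pretraining on any $n$ fixed noisy observations by only $O(n\sqrt{HT})$ total reward, over $T$ steps in episodes of length $H$. We construct a deterministic MDP in which unsuccessful demonstrations attain this bound. Choosing the demonstrations in $m$ adaptive rounds gains at most a further factor $\sqrt m$. Replacing posterior sampling by any other use of them gains at most a logarithmic factor in regret. As an application, posterior sampling has Bayesian regret $\tilde O(\sqrt T)$ on discounted trees with independent rewards.

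## 1. Introduction

Demonstrations and directed exploration are two standard ways to reduce the sample cost of reinforcement learning (RL). Fan, Chen and Wang (2018) combined them in an unusual way. Their agent does not imitate the demonstrator. It adds the demonstrations, including failures, to its GP regression data and then explores by posterior sampling (PS). They argue that this lowers the posterior variance and hence the regret. They also claim that demonstrations are best drawn from the agent's own visiting distribution, and that PS has Bayesian regret $\tilde O(\sqrt{HT})$ for every bounded kernel.

The last claim cannot hold as stated (Section 4.3), and the standard regret bounds depend on the kernel through its information gain. Those bounds do not say what pretraining is worth, and one might expect it to be worth a great deal. PS only tries policies that could be optimal, so it never runs an informative trajectory that is certain to fail. Under general priors, one such trajectory can save arbitrarily many episodes.

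Can this happen under a GP prior? We show that it cannot. Let $\rho_{\mathcal D}$ be the expected regret per episode of PS pretrained on $n$ fixed reward observations $\mathcal D$. Let $\mathrm{BayesRegret}(K)$ be the regret of unaided PS over $K=T/H$ episodes. With unit noise, $H\ge2$, and $n\le 32K$ a multiple of $H$, we prove

$$
\frac{n\sqrt{HT}}{64}\;\le\;\sup\big[\mathrm{BayesRegret}(K)-K\rho_{\mathcal D}\big]\;\le\;3n\sqrt{HT}. \tag{1}
$$

The supremum is over all known transition models, all GP reward priors with variance at most one, and all $\mathcal D$. So a kernel-free $\sqrt{HT}$ bound does hold when the benchmark is the pretrained agent. At accuracy $\epsilon$, a set of $n$ observations can be worth order $n^2H^2/\epsilon^2$ episodes, and never more.

Our contributions are the following.

- We prove a lower bound on the regret after pretraining, for every kernel and for adaptively chosen demonstrations (Theorem 2).
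- We construct a deterministic MDP that attains it up to a constant for fixed demonstrations (Theorem 5).
- We show that sampling from the visiting distribution can need quadratically more data than the best fixed design, and never needs more than that (Theorems 3 and 5).
- We extend the lower bound to every way of using the demonstrations (Theorem 4), and deduce $\tilde O(\sqrt T)$ regret on discounted trees (Theorem 6).

## 2. Related Work

PS for RL goes back to Strens (2000) and was analyzed by Osband et al. (2013). Under GP priors, regret is usually bounded through the information gain $\gamma_T$ of Srinivas et al. (2012). Russo and Van Roy (2014) did so for bandits. Flynn et al. (2026) obtain order $H\sqrt{\gamma_TT}$ for RL, and they allow unknown dynamics. Dong and Van Roy (2018) sharpen the information-ratio method of Russo and Van Roy (2016) by learning only a compressed parameter, but their bound for linear models still grows with the ambient dimension. We also charge regret to information. The difference is that both the ratio and the information are controlled by the number of demonstrated observations. For an isotropic Gaussian bandit, Singhvi et al. (2026) compare PS exactly with the Bayes-optimal policy.

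Hao et al. (2023) study PS with demonstrations whose actions carry an expert's knowledge. Shufaro et al. (2025) relate worst-case regret to bits of information. We study the mechanism proposed by Fan, Chen and Wang, in which a demonstration helps only through the rewards it reveals. We know of no earlier bound on this benefit that is uniform over kernels.

Two of our tools adapt earlier ideas. Lemma 1 is a Gaussian version of the resampling argument of O'Donnell et al. (2005), and our factor $m$ corresponds to the depth factor in their Section 3.4. Theorem 4 uses the disjoint cylinders of Nazarov (2003). For independent priors, Sellke and Slivkins (2023) proved a monotonicity property of PS similar to the one in Theorem 1.

## 3. Theoretical Analysis

We first express the regret of one episode in terms of the data seen so far. We then compare PS with and without pretraining, and finally consider other demonstrations and other agents.

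### 3.1 Expected regret conditioned on data

The MDP has finitely many states and actions and horizon $H$. The initial distribution and the transitions are known and may be stochastic. For $x=(h,s,a)$, the mean reward $\bar r(x)$ is a GP with known mean and kernel, and with variance at most one. Thus

$$\bar r(x)=c(x)+\langle\psi(x),\theta\rangle,\qquad \theta\sim\mathcal N(0,I),\qquad\|\psi(x)\|\le1 .$$

A visit to $x$ returns $\bar r(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Let

$$v=\max_{\text{trajectories}}\Big\|\sum_{h}\psi(x_h)\Big\|^2+H\sigma^2\le H(H+\sigma^2)$$

be the largest prior variance of the noisy return of a trajectory.

The action values of a fixed policy are an invertible linear image of $\bar r$. Our prior is therefore a GP prior on those values, as in GPTD (Engel et al., 2005). Fan, Chen and Wang assume instead that the *optimal* values are jointly Gaussian. Section 4.3 shows that this assumption alone gives neither their bound nor ours. We analyze exact PS, which their GPPSTD algorithm is meant to implement.

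A deterministic Markov policy $\mu$ has value $V_\mu=c_\mu+\langle\psi_\mu,\theta\rangle$, where $\psi_\mu=\mathbb E_\mu\sum_h\psi(x_h)$. The optimal value $V^*=\max_\mu V_\mu$ is convex and Lipschitz in $\theta$. Fix a measurable choice $\mu(\theta)$ of optimal policy and write $\nabla V^*(\theta)=\psi_{\mu(\theta)}$. This is a subgradient everywhere, so on any affine subspace its projection is almost everywhere the gradient of the restriction of $V^*$.

In each episode, PS draws $\tilde\theta$ from the posterior and follows $\mu(\tilde\theta)$. Let $\rho_k$ be the expected regret of unaided PS in episode $k$, and let $\mathrm{BayesRegret}(K)=\sum_{k\le K}\rho_k$.

It is convenient to collect $\theta$ and all the noise variables into one standard Gaussian vector $\omega$. We regard $\psi(x)$ and $V^*$ as living on this larger space. All remaining randomness is a seed independent of $\omega$. An observation at $x$ with noise level $\sigma'$ then reveals $\langle u,\omega\rangle$ for $u=\psi(x)+\sigma'e$, where $e$ is a noise coordinate used only once.

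Consider any sequence of observations in which each $u$ is determined by the seed and the earlier outcomes. Let $P$ be the orthogonal projection onto the span of these vectors. Given the seed and the outcomes,

$$\omega\sim\mathcal N(P\omega,\;I-P). \tag{2}$$

This follows by induction, since the next observation reveals exactly the component of $\omega$ along the already determined direction $(I-P)u$. In particular, the posterior is ordinary GP regression.

**Theorem 1.** *After such a sequence, one episode of PS has expected regret*

$$\rho(P)=\mathbb E\big\langle (I-P)\omega,\nabla V^*(\omega)\big\rangle .$$

*Appending observations never increases $\rho(P)$. The unconditional law $p$ of the episode's trajectory is the same for all sequences.*

*Proof.* Given the data, the sampled policy $\tilde\mu$ is independent of $\omega$ and has the same law as $\mu^*=\mu(\omega)$. This proves the last claim. It also gives

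$$\mathbb E\,V_{\tilde\mu}=\mathbb E[c_{\tilde\mu}+\langle\psi_{\tilde\mu},P\omega\rangle]=\mathbb E[c_{\mu^*}+\langle\psi_{\mu^*},P\omega\rangle].$$

Subtracting this from $\mathbb EV^*=\mathbb E[c_{\mu^*}+\langle\psi_{\mu^*},\omega\rangle]$ proves the formula.

An observation that adds a unit direction $e\perp\operatorname{range}P$ lowers $\rho$ by $\mathbb E[z\langle e,\nabla V^*(\omega)\rangle]$, where $z=\langle e,\omega\rangle$. Given the past and $\omega-ze$, the variable $z$ is standard normal. By convexity, $\langle e,\nabla V^*(\omega)\rangle$ is nondecreasing in $z$. So the expectation is nonnegative. $\square$

### 3.2 BayesRegret with and without pretraining

An **$(n,m)$-scheme** $\mathcal D$ makes at most $n$ reward observations in $m$ rounds. In each round it selects a batch of points $x$, using its own seed and the outcomes of earlier rounds. It has no other access to $\theta$. Each observation has Gaussian noise of known standard deviation at least $\tau\ge0$. The points need not form trajectories.

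For example, $n/H$ trajectories from any behavior chosen independently of the rewards form an $(n,1)$-scheme. A demonstrator who learns by trial and error for $n$ steps is an $(n,n)$-scheme.

Let $\rho_{\mathcal D}$ be the expected regret of one episode of PS pretrained on $\mathcal D$. Set

$$L=\log\big(1+\min\{\tau^{-2},\,T/\sigma^2\}\big),$$

with $\tau^{-2}=\infty$ when $\tau=0$.

**Theorem 2.** *For every GP prior, every $(n,m)$-scheme and every $K$,*

$$\rho_{\mathcal D}\;\ge\;\frac{\mathrm{BayesRegret}(K)}{K}-2n\sqrt{\frac{mvL}{K}}\;\ge\;\rho_K-2n\sqrt{\frac{mvL}{K}} .$$

*Proof.* The second inequality holds because $\rho_k$ is nonincreasing. For the first, run the scheme and the unaided agent on the same $\theta$, with separate noise and independent seeds. Neither sees the other.

Let $P_k$ project onto the agent's observation vectors before episode $k$, and put $\Sigma_k=I-P_k$. Let $\Pi_k$ project onto the span of the vectors $\Sigma_ku$, where $u$ ranges over the scheme's observation vectors. Then $P_k+\Pi_k$ projects onto the span of both collections.

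List the scheme's observations first and the agent's afterwards. This is a valid sequence, so Theorem 1 gives $\rho(P_k+\Pi_k)\le\rho_{\mathcal D}$. Hence

$$\rho_k-\rho_{\mathcal D}\le\mathbb E\langle\Pi_k\omega,\nabla V^*(\omega)\rangle . \tag{3}$$

We will show that whenever the right side is large, the agent's own episode measures the directions in $\Pi_k$. The difficulty is that an adaptive scheme chooses these directions using $\omega$, whereas the agent acts on an independent posterior sample. The next lemma removes this dependence.

**Lemma 1** (Resampling). *Let $\xi$ be standard Gaussian in a Euclidean space and let $g$ be Lipschitz. Let $\mathcal G_0\subset\dots\subset\mathcal G_m$ be $\sigma$-fields, and let $0=Q_0\preceq\dots\preceq Q_m=\Pi$ be random orthogonal projections of rank at most $n$. Suppose $Q_j$ is $\mathcal G_{j-1}$-measurable for $j\ge1$, and that given $\mathcal G_j$ we have $\xi\sim\mathcal N(Q_j\xi,I-Q_j)$ for $j\ge0$. If $\xi'$ is standard Gaussian and independent of all of these, then*

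$$\mathbb E\langle\Pi\xi,\nabla g(\xi)\rangle\le2\sqrt{nm\,\mathbb E\|\Pi\nabla g(\xi')\|^2}.$$

*Proof of Lemma 1.* Put $\Delta_j=Q_j-Q_{j-1}$ and $S_j=\|\Delta_j\xi\|^2-\operatorname{rank}\Delta_j$. The $S_j$ are martingale differences with conditional variance $2\operatorname{rank}\Delta_j$. So $S=\sum_jS_j$ has $\mathbb ES=0$ and $\mathbb ES^2\le2n$.

Gaussian integration by parts, conditionally on $\mathcal G_{j-1}$, gives $\mathbb E\langle\Delta_j\xi,\nabla g(\xi)\rangle=\mathbb E[S_jg(\xi)]$. The left side of the lemma therefore equals $\mathbb E[Sg(\xi)]$.

Now replace the observed components one round at a time, by setting

$$\xi_j=Q_j\xi'+(I-Q_j)\xi .$$

Then $\xi_0=\xi$, and $\xi_j$ is standard Gaussian given $\mathcal G_j$. In particular $\xi_m$ is independent of $S$, so $\mathbb E[Sg(\xi_m)]=0$.

Given $\mathcal G_{j-1}$, the projection $\Delta_j$ is fixed, and $\xi_j$ arises from the standard Gaussian $\xi_{j-1}$ by resampling its $\Delta_j$-component. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, applied in that component, gives

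$$\mathbb E\big(g(\xi_{j-1})-g(\xi_j)\big)^2\le2\,\mathbb E\|\Delta_j\nabla g(\xi_{j-1})\|^2=2\,\mathbb E\|\Delta_j\nabla g(\xi')\|^2 .$$

Telescoping and applying Cauchy–Schwarz twice,

$$\mathbb E[Sg(\xi)]\le\sqrt{2n}\sum_{j=1}^m\sqrt{2\,\mathbb E\|\Delta_j\nabla g(\xi')\|^2}\le2\sqrt{nm\,\mathbb E\|\Pi\nabla g(\xi')\|^2}.\qquad\square$$

Return to (3), and condition on the agent's history before episode $k$. Apply Lemma 1 on the range of $\Sigma_k$, with $\xi=\Sigma_k\omega$ and $g(\xi)=V^*(P_k\omega+\xi)$. Let $\mathcal G_j$ record the scheme's seed and its first $j$ rounds, and let $Q_j$ project onto the vectors $\Sigma_ku$ from those rounds. The hypotheses follow from (2), this time with the agent's observations listed first.

The agent's posterior sample has the form $\tilde\omega=P_k\omega+\xi'$. Let $\Psi_k=\sum_h\psi(x_{k,h})$ be the feature sum along its trajectory. Averaging only over the initial state and transitions of episode $k$ turns $\Psi_k$ into $\nabla V^*(\tilde\omega)$ and does not affect $\Pi_k$. So Lemma 1 and Jensen's inequality give

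$$\rho_k-\rho_{\mathcal D}\le2\sqrt{nm\,\mathbb E\|\Pi_k\Psi_k\|^2}. \tag{4}$$

It remains to bound how much the agent can learn about $n$ observations.

**Lemma 2** (Potential). *On every sample path, $\sum_{k\le K}\|\Pi_k\Psi_k\|^2\le vnL$.*

*Proof of Lemma 2.* Let the columns of $B$ be an orthonormal basis for the span of the scheme's vectors, and let $G_k=B^\top\Sigma_kB$. Then $I=G_1\succeq G_2\succeq\cdots$. We first show that $\det G_{K+1}\ge e^{-nL}$.

A unit vector $y$ in the span of $B$ vanishes on the agent's noise coordinates. With $x_1,\dots,x_T$ the points visited by the agent, this gives

$$\|\Sigma_{K+1}y\|^2=\min_{\alpha\in\mathbb R^T}\Big\{\Big\|y-\sum_t\alpha_t\psi(x_t)\Big\|^2+\sigma^2\|\alpha\|^2\Big\}\ge\frac1{1+T/\sigma^2}.$$

The last step is Cauchy–Schwarz applied to $1\le\|y-\sum_t\alpha_t\psi(x_t)\|+\sqrt T\|\alpha\|$. Hence $\det G_{K+1}\ge(1+T/\sigma^2)^{-n}$.

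If $\tau>0$, let $U$ have the scheme's vectors as columns, with noise levels $\tau_i\ge\tau$. The agent's vectors vanish on the scheme's noise coordinates, so $U^\top\Sigma_{K+1}U\succeq\operatorname{diag}(\tau_i^2)$. By Hadamard's inequality,

$$\det G_{K+1}=\frac{\det(U^\top\Sigma_{K+1}U)}{\det(U^\top U)}\ge\prod_i\frac{\tau_i^2}{1+\tau_i^2}\ge(1+\tau^{-2})^{-n}.$$

Next, let $w_k$ be the sum of the agent's $H$ observation vectors in episode $k$. It lies in the range of $P_{k+1}$ and has $\|w_k\|^2\le v$. Hence

$$\Sigma_{k+1}\preceq\Sigma_k-\Sigma_kw_kw_k^\top\Sigma_k/v .$$

Since $\Pi_k=\Sigma_kBG_k^{-1}B^\top\Sigma_k$, the rank-one determinant formula gives

$$\det G_{k+1}\le\big(1-\|\Pi_kw_k\|^2/v\big)\det G_k .$$

The noise coordinates of episode $k$ are orthogonal to the range of $\Pi_k$, so $\Pi_kw_k=\Pi_k\Psi_k$. Take logarithms and sum over $k$. $\square$

Summing (4), and using Cauchy–Schwarz and Lemma 2, we obtain

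$$\mathrm{BayesRegret}(K)-K\rho_{\mathcal D}\le2\sqrt{nmK\cdot vnL}=2n\sqrt{mvKL}.\qquad\square$$

For $\sigma=\tau=m=1$ we have $L=\log2$ and $vK\le2HT$, which gives the upper bound in (1). In general, the unaided agent is within $\epsilon$ of the pretrained one as soon as $K\ge4n^2mvL/\epsilon^2$.

The theorem also covers a pretrained agent that keeps learning. After $k$ further episodes its data form an $(n+kH,m+k)$-scheme with noise at least $\min\{\tau,\sigma\}$. The unaided agent therefore reaches every point of the pretrained learning curve, to within $\epsilon$, after polynomially many episodes.

### 3.3 Demonstrations from the visiting distribution

Fan, Chen and Wang recommend drawing demonstrations from the distribution that the agent will visit. This looks circular, because pretraining changes the agent. By Theorem 1, however, that distribution is always $p$. One samples from it by following the optimal policy of an independent draw from the prior.

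Let $\rho^p_K$ be the expected regret of one episode of PS pretrained on $K$ independent trajectories from $p$, observed with noise level $\sigma$.

**Theorem 3.** *For every GP prior and every $(n,1)$-scheme, $\rho^p_K\le\rho_{\mathcal D}+n\sqrt{vL/K}$.*

*Proof.* Define $P_k$, $\Pi_k$ and $\Psi_k$ from these trajectories in place of the agent's. Inequality (3), with $\rho(P_k)$ in place of $\rho_k$, and Lemma 2 are unchanged.

Now $\Pi_k$ is independent of $\omega$. It is also independent of the prior draw that generates trajectory $k$. By Cauchy–Schwarz and Jensen's inequality,

$$\rho(P_k)-\rho_{\mathcal D}\le\sqrt{n\,\mathbb E\|\Pi_k\nabla V^*(\omega)\|^2}\le\sqrt{n\,\mathbb E\|\Pi_k\Psi_k\|^2}.$$

Average over $k\le K$, apply Lemma 2, and use $\rho^p_K\le\rho(P_k)$. $\square$

Thus the recommendation is at most quadratically worse than the best fixed design, when judged by regret. Theorem 5 shows that it can be that much worse.

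### 3.4 Other ways of using the demonstrations

A different agent might extract more from the same data. Let $N$ be the number of distinct affine functions $V_\mu$. With deterministic transitions, a fixed start and $A$ actions, $N\le A^H$.

**Theorem 4.** *Suppose that some rule selects a policy from the data of an $(n,m)$-scheme, and that this policy has expected regret $r$. Then*

$$r\;\ge\;\frac{\mathrm{BayesRegret}(K)-2n\sqrt{mvKL}-1}{K\,(1+2\log(NT))}.$$

*Proof.* Let $\lambda^2=2\log(NT)$. By Theorem 2, it suffices to prove $\rho_{\mathcal D}\le(1+\lambda^2)r+1/K$.

Condition on the scheme's data, put $\xi=(I-P)\omega$, and let $\mu_0$ maximize the posterior mean value. Write

$$Y_\mu=V_\mu-V_{\mu_0}=s_\mu\langle w_\mu,\xi\rangle-\delta_\mu ,$$

with $w_\mu$ a unit vector in the range of $I-P$, $0\le s_\mu\le2H$ and $\delta_\mu\ge0$. Merge policies that have the same $Y_\mu$, and let $Y=\max_\mu Y_\mu\ge0$. No rule does better than $\mu_0$, so the unconditional mean of $Y$ is at most $r$.

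Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. For $y>0$ and $s_\mu>0$, define

$$t_\mu=\frac{y+\delta_\mu}{s_\mu},\qquad q_\mu=\mathbb P\big(Y_\nu<y\text{ for all }\nu\ne\mu\;\big|\;Y_\mu=y\big).$$

By the computation in Theorem 1, the conditional regret of PS is $\mathbb E[s_{\mu^*}\langle w_{\mu^*},\xi\rangle]$. Splitting according to $\mu^*$ and the value $y$ of $Y$, this equals

$$\sum_{\mu:\,s_\mu>0}\int_0^\infty t_\mu\varphi(t_\mu)\,q_\mu\,dy. \tag{5}$$

Fix $y$ and consider the polyhedron $\{Y\le y\}$. Over the face on which $\mu$ is the unique maximizer, erect the outward cylinder in direction $w_\mu$. It has probability $q_\mu\bar\Phi(t_\mu)$. The cylinders lie outside the polyhedron. They are disjoint, because each of their points has its base point as its unique nearest point in the polyhedron. Hence

$$\sum_\mu q_\mu\bar\Phi(t_\mu)\le\mathbb P(Y>y).$$

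The Mills ratio bound $t\varphi(t)\le(1+t^2)\bar\Phi(t)$ now shows that the part of (5) with $t_\mu\le\lambda$ is at most $(1+\lambda^2)\mathbb EY$. The remaining part is at most

$$\sum_\mu s_\mu\varphi(\lambda)\le NHe^{-\lambda^2/2}=1/K .$$

Average over the data. $\square$

The logarithmic factor is necessary, even for $n=0$. Take $H=1$, one action with reward $0$, and $M$ independent risky actions with mean rewards $\mathcal N(-b,1)$, where $\bar\Phi(b)=1/M$. Always taking the first action has regret $r\le M(\varphi(b)-b\bar\Phi(b))\le1/b$.

During the first $K=\lfloor M/8\rfloor$ episodes, the optimal action is an untried risky one with probability at least $1-e^{-1}-1/8>1/2$. PS picks such an action equally often, and then loses at least $b$ in expectation. So $\mathrm{BayesRegret}(K)\ge Kb/2\ge(b^2/2)Kr$, and $b^2/2\sim\log M$.

## 4. Examples

### 4.1 Unsuccessful demonstrations that attain the bound

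The demonstrations below collect large rewards that cancel. They are informative, but PS has no reason to try them.

**Theorem 5.** *Let $\sigma=\tau=1$ and $H\ge2$, and let $n\le32K$ be a positive multiple of $H$. There are a deterministic MDP with a zero-mean GP prior, and a fixed set $\mathcal D$ of $n/H$ trajectories, each almost surely suboptimal, such that*

$$\min\{\rho_K,\rho^p_K\}\ge\rho_{\mathcal D}+\frac{nH}{64\sqrt K}.$$

*In particular, $\mathrm{BayesRegret}(K)\ge K\rho_{\mathcal D}+n\sqrt{HT}/64$.*

*Proof.* Let $d=(n/H)\lfloor H/2\rfloor$, so that $n/3\le d\le16K$, and let $\epsilon=1/(4\sqrt K)$. Let $\theta=(z,\zeta)$ be standard Gaussian in $\mathbb R^d\times\mathbb R^M$, where $M$ will be large. The first action selects a corridor of $H$ steps with no further choices. There are two kinds of corridor.

- A *working corridor* is indexed by a lane $j\le M$, a sign $s$, and $a\in\{\pm1\}^d$. Each of its steps has mean reward $(s\zeta_j+\epsilon\langle a,z\rangle)/\sqrt2$, which has variance at most one.
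- There are $n/H$ *demonstration corridors*. Their mean rewards come in consecutive pairs $z_i,-z_i$, with each $i\le d$ used in exactly one pair. If $H$ is odd, the last mean reward is $0$.

Demonstration corridors have value zero, while the best working corridor almost surely has positive value. So PS and the law $p$ use only working corridors. We compare expected returns in units of $H/\sqrt2$.

*With the demonstrations.* Let $\mathcal D$ traverse each demonstration corridor once. Each $z_i$ then has posterior variance $1/3$, so its posterior sample $\tilde z_i$ has correlation $2/3$ with it. PS plays $a_i=\operatorname{sign}\tilde z_i$, and its lane and sign are independent of $\zeta$. Its expected return is

$$\tfrac23\sqrt{2/\pi}\;\epsilon d\ge0.53\,\epsilon d .$$

*Without them.* Consider a PS episode that follows at most $K$ earlier episodes, which are either its own or drawn from $p$. Let $R$ be the event that some lane occurs twice among all these episodes, including the current one.

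When a lane is first entered, its $\zeta_j$ is a fresh standard normal. So the sum of $\zeta_j^2$ over the lanes of the earlier episodes has mean at most $K$. A PS episode repeats a lane with the same probability that the optimal lane has already been used. Since $\max_j|\zeta_j|\to\infty$ in probability, this probability tends to zero as $M\to\infty$. Lanes drawn from $p$ are independent and uniform. In both cases $\mathbb P(R)\to0$.

On a new lane, $s\zeta_j$ has conditional mean zero. So Cauchy–Schwarz gives $\mathbb E[s\zeta_j]\le\sqrt{K\,\mathbb P(R)}\to0$.

Let $\hat z$ and $C$ be the posterior mean and covariance of $z$. If the earlier lanes are distinct, episode $l$ reveals $\epsilon\langle a_l,z\rangle$ with independent Gaussian noise of variance at least one. In that case $I-C\preceq\epsilon^2\sum_la_la_l^\top$, and the right side has trace at most $d/16$. Therefore

$$\mathbb E\langle a,z\rangle=\mathbb E\langle a,\hat z\rangle\le\sqrt{d\,\mathbb E\|\hat z\|^2}=\sqrt{d\,\mathbb E\operatorname{tr}(I-C)}\le d\sqrt{1/16+\mathbb P(R)} .$$

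For large $M$, the expected return is thus at most $0.26\,\epsilon d$.

The two regrets differ by at least $0.27\,\epsilon dH/\sqrt2\ge nH/(64\sqrt K)$. The last claim follows because $\rho_k\ge\rho_K$ for $k\le K$. $\square$

The lanes serve only to obtain the sharp power of $H$. Without them, and with $\epsilon=1/(4\sqrt T)$, the same computation gives $\rho_{\mathcal D}\le\frac12\min\{\rho_K,\rho_K^p\}$.

### 4.2 Discounted trees

The unaided agent never sees the scheme, so the scheme may be imaginary and may use exact observations. A fast noiseless search therefore yields a regret bound for PS under noise.

Consider an $A$-ary tree of depth $H$, with $A\ge2$. The edge into a node $x$ of depth $h$ has mean reward $\gamma^h\theta_x$, where $0<\gamma<1$ and the $\theta_x$ are independent standard normals. GP priors of this type were used for planning by Dorard and Shawe-Taylor (2010).

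For deep trees the maximal information gain is polynomial in $K$. Spreading $K$ episodes evenly over the depth $i$ with $(A/\gamma^2)^i\approx K$ yields $\Omega(K^\beta)$, where $\beta=\log A/\log(A/\gamma^2)$. Bounds based on this quantity therefore give at best $K^{(1+\beta)/2}$, which is nearly linear when $\gamma$ is close to one.

**Theorem 6.** *For fixed $A$, $\gamma$ and $\sigma$, unaided PS on this tree has $\mathrm{BayesRegret}(K)=\tilde O(\sqrt T)$, uniformly in $H$.*

*Proof.* Here $vK=O(T)$ and $N=A^H$. By Theorem 4, it suffices to give a noiseless scheme with $n=(\log T)^{O(1)}$ and $r=O(1/T)$.

Let $Z_h$ be the largest $|\theta_x|$ at depth $h$, so that $\mathbb EZ_h^2=O(h)$. Put $\ell=\min\{H,\lceil2\log T/\log(1/\gamma)\rceil\}$. Ignoring the edges below depth $\ell$ costs at most $2\sum_{h>\ell}\gamma^h\mathbb EZ_h=O(1/T)$. Choose $\lambda=O(\sqrt{\log T})$, with $\lambda\ge1$, so that the event $E=\{Z_h\le\lambda\text{ for all }h\le\ell\}$ fails with probability at most $T^{-2}$.

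Let $W(x)$ be the sum of the mean rewards from the root to $x$, and let $D=2\lambda/(1-\gamma)$. Initially the root is the only survivor. In round $h\le\ell$, observe all edges out of the survivors. Keep the children whose $W$ is within $D\gamma^h$ of that of the best child.

On $E$, the depth-$h$ ancestor of the best depth-$\ell$ node is within $D\gamma^h$ of the maximum of $W$ at depth $h$. So it always survives, and every survivor is within $2D\gamma^h$ of that maximum.

We now count the survivors. Let $j$ be the least integer with $\eta:=2D\gamma^j\le1/(2\lambda+2)$. Then $A^j=(\log T)^{O(1)}$, and for $h\le j$ there are at most $A^j$ survivors.

For $h>j$ and $x$ at depth $h-j$, let $Y_x$ be $\gamma^{j-h}$ times the largest $W$ among the depth-$h$ descendants of $x$. Then $Y_x=\theta_x+c_x$, where the $c_x$ depend only on edges at other depths. On $E$, each survivor descends from some $x$ with $Y_x\ge\max_{x'}Y_{x'}-\eta$.

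Let $b=\lceil\log_2(\ell T^2)\rceil$. We bound the probability that $E$ holds and more than $b$ such nodes exist. Condition on the $c_x$, on the $(b+1)$-st largest value $t$ of the $Y_x$, and on which $b$ nodes exceed it. These $b$ variables are then independent, each conditioned to exceed $t$. Each must satisfy both $Y_x\le t+\eta$ and $\theta_x\le\lambda$. The hazard rate $\varphi/\bar\Phi$ is at most $\lambda+1$ on $(-\infty,\lambda]$, so each does so with probability at most $\eta(\lambda+1)\le1/2$. The probability in question is thus at most $2^{-b}$.

Abort with an arbitrary policy if there are ever more than $bA^j$ survivors. Otherwise return a path through the best final survivor. Then $n\le\ell bA^{j+1}$ and $m\le\ell$, and the best depth-$\ell$ node is found except with probability $2T^{-2}$. The loss is always at most $2\sum_h\gamma^hZ_h$, which has bounded second moment. By Cauchy–Schwarz, failures add $O(1/T)$ to $r$. $\square$

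### 4.3 Why the assumptions are needed

*The transitions cannot have an arbitrary prior.* We adapt the revealing-action example of Russo and Van Roy (2018). Let $H=2$, with known rewards. One of $M$ actions, chosen uniformly, leads to a state with reward $1$, and the others lead to a state with reward $0$. One extra action leads to a zero-reward state whose label names the good action.

A single demonstration of the extra action removes all regret. Unaided PS never takes that action, and has expected regret at least $1/2$ in each of its first $M/2$ episodes. Every state has a constant optimal value, so the optimal values are jointly Gaussian with variance zero. Since $M$ is arbitrary, Gaussian optimal values imply neither Theorem 2 nor a regret bound of $\tilde O(\sqrt{HT})$.

*The demonstrator cannot know $\theta$.* Take $H=1$ and $M$ independent standard Gaussian actions. An expert who is known to show the best action removes all regret with one demonstration. For fixed $K$, the unaided regret tends to infinity with $M$.

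## 5. Conclusions

With known transitions and GP rewards, demonstrations that only reveal rewards give posterior sampling at most a polynomial head start, for every kernel. For fixed demonstrations with unit noise, the worst-case gap is $\Theta(n\sqrt{HT})$, and it is attained by trajectories that are never optimal. Larger gains require something more, such as a demonstrator with prior knowledge of the task or information about unknown dynamics.

We have not shown that the factor $\sqrt m$ is necessary. At fixed accuracy and horizon, $n$ fully adaptive observations are worth between order $n^2$ and order $n^3$ episodes in the worst case, and we leave the exact exponent open.
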